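# Density of states from deterministic descent without an ergodic hypothesis: a weak static coupling to free coordinates suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotskoff and Vanden-Eijnden proposed to measure phase-space volumes by timing the descent of a weakly damped trajectory. They argued that, as the friction vanishes, one trajectory is exact for a single well, and that only the choice of basin remains random for several wells. The argument presumes ergodicity, and its conclusion fails for some convex potentials. Here we prove that it holds for every smooth confining potential after a modification that uses no knowledge of the potential. We append finitely many free coordinates and add a static coupling potential, drawn once at random, whose amplitude tends to zero. The dynamics remains Newton's equation with linear friction. In a fixed periodic box, $6k+2$ free coordinates allow a coupling that vanishes in $C^k$, for any $k\ge4$. In a growing box, 26 coordinates allow one that vanishes with all its derivatives. These numbers do not depend on the dimension of the system. Any friction below the cube of the coupling amplitude is allowed. We identify the limit law of the estimator and show that, when the sublevel sets are connected, its variance vanishes for every square-integrable observable of the original positions and the momenta. The limits are taken at fixed dimension, and we give no convergence rate.

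## 1. Introduction

Computing a static quantity from one trajectory usually requires that the trajectory be representative of its energy surface. Take a potential $U$ in $d$ dimensions and the damped dynamics

$$\dot q=p,\qquad \dot p=-\nabla U(q)-\gamma p. \tag{1.1}$$

This flow contracts volume at the constant rate $d\gamma$. Rotskoff and Vanden-Eijnden [1] deduced that the fraction of $\{\frac12|p|^2+U<E_{\max}\}$ lying below energy $E$ is the mean of $e^{-d\gamma\Delta\tau}$, where $\Delta\tau$ is the time needed to descend from $E_{\max}$ to $E$. The appeal of this identity comes from their prediction for $\gamma\to0$. The energy should then follow a closed equation on the disconnectivity graph, and for a single well the variance should vanish.

The averaging theorem of Anosov and Kasuga [4] supplies the closed equation when the undamped flow is ergodic on almost every energy surface. That hypothesis can rarely be checked, and KAM tori often violate it [7, 8]. Section 7 gives a convex potential for which the prediction is false. Later work on the estimator developed a discrete-time version [2] and, under a Morse condition, constructed flows with zero variance [3]. Those flows are tailored to one observable, through a Poisson equation whose source contains the unknown normalizing constant. Averaging on the graph is well understood after regularization by noise [5, 6]. One can also randomize the velocities [9] or attach a heat bath with a diverging number of oscillators [10].

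Here we show that neither noise nor a growing number of degrees of freedom is needed. A fixed number of free coordinates, coupled to the system through a small smooth potential, makes the prediction of [1] correct. We assume nothing about the flow of $U$, which may be integrable, chaotic, or a mixture of the two.

The idea that fixed obstacles can induce ergodicity goes back to Maxwell (see [16]). The mechanism we use is stochastic acceleration, studied for a free particle by Kesten and Papanicolaou [11] and over longer times by Komorowski and Ryzhik [12]. We borrow from the theory of the Lorentz gas the device of revealing the obstacles along the path, as in Lutsko and Tóth [13]. Random perturbations and estimates on close returns also appear in recent work on $C^1$-generic ergodicity of diffeomorphisms [14].

The difficulty here is that a perturbation which is small in $C^k$ needs a very long time to act. During that time we have no control on the recurrence or the instability of the flow of $U$. We exclude recurrence through an exact rotational symmetry of the free coordinates. We bypass instability with a martingale bound, which reduces the problem to the analysis of a single collision.

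## 2. Extended dynamics and estimators

Let $d\ge1$, let $Q$ be $\mathbb R^d$ or $(\mathbb R/2\pi\mathbb Z)^d$, and let $U\in C^\infty(Q)$ have compact sublevel sets. These assumptions hold throughout.

Append coordinates $\theta\in\mathbb T_L=(\mathbb R/2\pi L\mathbb Z)^m$ with momenta $I\in\mathbb R^m$, and put

$$n=d+m,\qquad v=(p,I),\qquad z=(q,v),\qquad H(z)=\tfrac12|v|^2+U(q).$$

Volumes $|\cdot|$ and $L^2$ norms refer to $dz$ times the normalized measure on $\mathbb T_L$. We write $V(E)=|\{H<E\}|$. The new coordinates contribute only an explicit factor to the partition function:

$$\int e^{-\beta E}\,dV(E)=(2\pi/\beta)^{n/2}\int_Q e^{-\beta U}\,dq .$$

The coupling has a length scale $\ell$, with $1/\ell$ an integer, and an amplitude $a$. Fix a smooth radial function $\chi:\mathbb R^m\to[0,1]$ that is positive exactly on the open unit ball. Draw a Poisson process $\xi$ on $\mathbb T_L$ with intensity $a^{1/2}\ell^{-m}$ per unit Euclidean volume. Give each point $y$ independent uniform marks $\nu_y\in\{1,\dots,d\}$ and $\alpha_y\in[0,2\pi)$. Call $y$ *isolated* if no other point is within distance $2\ell$ of it, and set

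$$W(q,\theta)=a\sum_{y\ \mathrm{isolated}}\cos\Big(\frac{q_{\nu_y}}{\ell}+\alpha_y\Big)\,\chi\Big(\frac{\theta-y}{\ell}\Big). \tag{2.1}$$

The terms have disjoint supports. Hence every realization satisfies $|W|\le a$ and $\|W\|_{C^k}\le C_k\,a\,\ell^{-k}$. Once $W$ is drawn, we run (1.1) for the potential $U+W$:

$$(\dot q,\dot\theta)=v,\qquad \dot v=-\nabla_{q,\theta}(U+W)-\gamma v. \tag{2.2}$$

All limits below are taken with $U$, $d$ and $m\ge26$ fixed, along any sequence of parameters such that

$$\ell\to0,\qquad 0<a\le\ell^2,\qquad L\ge1,\qquad a^{-6}(\ell/L)^{m-1}\to0,\qquad 0\le\gamma\le a^3. \tag{2.3}$$

Two choices are of particular interest.

* **Fixed box.** For an integer $k\ge4$, take $m=6k+2$, $L=1$ and $a=\ell^{k+1/10}$. Then $\|W\|_{C^k}\to0$.
* **Fixed number of coordinates.** Take $m=26$, $a=e^{-1/\ell}$ and $L=a^{-1/4}$. Then $\|W\|_{C^k}\to0$ for every $k$.

The estimator is that of [1]. Suppose $\gamma>0$, fix $E_{\max}>\min U$, and draw $x$ uniformly in $\Omega=\{H+W<E_{\max}\}$. Let $\tau^-\le0$ be the time at which the trajectory through $x$ entered $\Omega$. Denote this trajectory by $X_s$, in the slow time $s=n\gamma(t-\tau^-)$. Let $s_E\in[0,\infty]$ be the slow time at which its energy falls below $E$. Define

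$$\hat\phi=\int_0^\infty e^{-s}\phi(X_s)\,ds,\qquad Y(E)=e^{-s_E}. \tag{2.4}$$

We write $\mathbb E_x$ for the expectation over $x$ at fixed $W$, and $\mathbb E$ when $W$ is averaged too. The identity of [1] reads

$$\mathbb E_x\hat\phi=|\Omega|^{-1}\int_\Omega\phi . \tag{2.5}$$

Indeed, the time-$t$ flow maps $\Omega$ onto the set of points that entered more than $t$ ago. It has Jacobian $e^{-n\gamma t}$ and preserves the entrance point. So $-n\gamma\tau^-$ is exponentially distributed and independent of the entrance point, which gives (2.5).

## 3. Microcanonical averaging

Let $\Pi f(z)$ be the microcanonical average of $f$ over the connected component of the level set of $H$ through $z$. By Sard's theorem it is defined for almost every $z$. The operator $\Pi$ is an orthogonal projection in $L^2$. Its range is the closed span of the indicators of components of $H^{-1}([E_1,E_2])$, where $[E_1,E_2]$ contains no critical value.

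Let $z_t$ be the $(q,v)$ part of the solution of (2.2), and define the time average

$$Af(z_0,\theta_0)=\frac1T\int_0^Tf(z_t)\,dt,\qquad T=\ell a^{-3}. \tag{3.1}$$

Our first main result takes the place of the ergodic hypothesis.

**Theorem 1.** *In the limit (2.3), every $f\in L^2(Q\times\mathbb R^n)$ satisfies*

$$\mathbb E\,\|Af-\Pi f\|_{L^2}^2\to0 .$$

The proof occupies Appendices A and B. The case $\gamma=0$ is included. Thus any mechanical system of the above type, joined with $6k+2$ free rotors ($k\ge4$), is a $C^k$ limit of mechanical systems along which the time averages of functions of $(q,v)$ become microcanonical.

## 4. Density of states and variance in the small $\gamma$ limit

Let $E\in(\min U,E_{\max})$ be a regular value of $U$, and let $\Gamma_1,\dots,\Gamma_M$ be the components of $\{H<E\}$. For $E'\ge E$, let $V_j(E')$ be the volume of the component of $\{H<E'\}$ that contains $\Gamma_j$. This increasing function is smooth away from the critical values, and it jumps when basins merge. Put

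$$\Lambda_j=\int_E^{E_{\max}}\frac{V_j'(E')}{V_j(E')}\,dE',\qquad \mathsf p_j=\frac{|\Gamma_j|}{V(E_{\max})}\,e^{\Lambda_j}. \tag{4.1}$$

The integral runs over regular values, so the jumps do not contribute to it. If there are finitely many critical values $c$ in $(E,E_{\max})$, this says that

$$\mathsf p_j=\frac{V_j(E_{\max})}{V(E_{\max})}\prod_c\frac{V_j(c-)}{V_j(c+)}. \tag{4.2}$$

In words, each branch is chosen in proportion to the volume it encloses at the branching energy. This is the flux rule familiar from noise-regularized averaging [5, 6]. Our second main result establishes it for the deterministic dynamics (2.2).

**Theorem 2.** *Take the limit (2.3) with $\gamma>0$, and let $E\in(\min U,E_{\max})$ be a regular value of $U$. In probability with respect to $W$, the law of $Y(E)$ given $W$ converges weakly to*

$$\sum_{j=1}^M\mathsf p_j\,\delta_{e^{-\Lambda_j}}+\Big(1-\sum_{j=1}^M\mathsf p_j\Big)\delta_0 .$$

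*In particular its mean tends to $V(E)/V(E_{\max})$, and its variance tends to*

$$\frac1{V(E_{\max})^2}\Big(\sum_{j=1}^M\frac{|\Gamma_j|^2}{\mathsf p_j}-V(E)^2\Big). \tag{4.3}$$

These are the mean and variance predicted in Section 4 of [1], with the weights and descent times made explicit. The atom at zero accounts for trajectories trapped above $E$. The proof is in Appendix C. It needs no analysis of the motion near saddles, because (2.5) determines the branching probabilities once the descent times are known.

## 5. The mean-field Ising model

The example of [1] is $U(q)=-\frac1{2d}(\sum_i\cos q_i)^2$ on the torus. It has finitely many critical values. For $E>0$ the set $\{U<E\}$ is the whole torus. For $\min U<E\le0$ it has two components, star-shaped about $0$ and $(\pi,\dots,\pi)$, which a translation exchanges.

Formula (4.2) gives $\mathsf p_1=1$ in the first case and $\mathsf p_1=\mathsf p_2=\frac12$ in the second. In both cases (4.3) vanishes. For each fixed $d$, one trajectory of (2.2) therefore gives the exact volume ratio in the limit.

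## 6. Bayes factors and other averages

For a single well, the same flow serves all observables.

**Corollary 3.** *Suppose that $\{U<E\}$ is connected for every $E\in(\min U,E_{\max}]$. Take the limit (2.3) with $\gamma>0$. Then, for every $E_0\in(\min U,E_{\max})$,*

$$\sup_{E_0\le E\le E_{\max}}\Big|\,s_E-\log\frac{V(E_{\max})}{V(E)}\Big|\to0\quad\text{in probability}. \tag{6.1}$$

*Moreover, for every $\phi\in L^2(Q\times\mathbb R^n)$,*

$$\mathbb E\,\Big|\hat\phi-\frac1{V(E_{\max})}\int_{H<E_{\max}}\phi\,dz\Big|^2\to0. \tag{6.2}$$

If $e^{-U}$ is the likelihood times the prior, the choice $\phi=e^{-H}\mathbf 1_{H<E_{\max}}$ yields the Bayesian evidence, truncated at $E_{\max}$ and normalized by $V(E_{\max})$ as in [1].

The phase volume of the original system is also available. Let $H_d=\frac12|p|^2+U$ and $E<E_{\max}$. Integrating out $I$ shows that the average of $\mathbf 1_{H_d<E}\,(E_{\max}-H_d)^{-m/2}$ over $\{H<E_{\max}\}$ equals $\int_{H_d<E}dq\,dp$ times a factor independent of $E$.

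## 7. The role of the coupling

Some modification of (1.1) is necessary. Consider (1.1) with the convex potential $U=\frac12q_1^2+q_2^4$. If $e_i$ is the energy of a mode whose potential is homogeneous of degree $k_i$, then

$$\frac d{dt}\Big(e_i+\frac{2\gamma}{k_i+2}\,q_ip_i\Big)=-\frac{2k_i\gamma}{k_i+2}\,e_i+O(\gamma^2).$$

With $\sigma=\gamma(t-\tau^-)$, the total energy is therefore

$$E_{\max}\big(\zeta e^{-\sigma}+(1-\zeta)e^{-4\sigma/3}\big)+O(\gamma),$$

where $\zeta$ is the share of the first mode at entrance. The entrance point has the flux density, proportional to $|p|^2/|\nabla H_d|$ on the energy surface. So the law of $\zeta$ does not depend on $\gamma$ and has support $[0,1]$. The limiting descent time is strictly increasing in $\zeta$. Hence the variance has a positive limit for every $E\in(0,E_{\max})$.

In a fixed box, the linear growth of $m$ with $k$ is also necessary for Theorem 1. Take $U=0$ on the torus, $L=1$ and $\gamma=0$. By [15, Theorem A], if $k>2n$ and $\|W\|_{C^k}\to0$, invariant tori close to the tori $\{v=\text{const}\}$ fill all but a vanishing part of any bounded region. Time averages of functions of $v$ then cannot all become microcanonical. So, for a coupling that vanishes in $C^k$, the conclusion of Theorem 1 requires $m\ge k/2-d$.

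## 8. Conclusions

The small-friction picture of [1] is false for some potentials, but it holds for all smooth confining potentials after a vanishing static coupling to free coordinates. The number of these coordinates and the exponents in (2.3) do not depend on $U$ or on $d$.

The constants in our proofs do depend on $U$ and $d$, so we have not shown that the cost is polynomial in the dimension. As in [1], we assume access to a uniform sample of $\Omega$. We have not optimized the numbers 26 and $6k+2$. Our argument does not decide whether Theorem 2 survives without the free coordinates.

## Appendix A. Absence of self-intersections

Fix $E_*>\min U$. Constants $C$ may depend on $U,d,m,\chi,E_*$, but not on $\ell,a,L,\gamma$. We always take $\ell$ small.

Along (2.2), the quantity $e=H+W-\min U+a$ satisfies $-2\gamma e\le\dot e\le0$. Since $\gamma T\le\ell$,

$$e^{-2\ell}\,e(0)\le e(t)\le e(0)\qquad(0\le t\le T). \tag{A.1}$$

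### The lifted model

We first replace $\mathbb T_L$ by $\mathbb R^m$ and start at $\theta_0=0$. Let $P$ be the law of the marked Poisson process on $\mathbb R^m$. We use the measure

$$\mu(dz,d\xi)=\mathbf 1\{H(z)+W(q,0)<E_*\}\,dz\,P(d\xi),$$

whose mass is bounded, and we write $\mu[\,\cdot\,]$ for integrals against it.

Let $\xi_t=\xi-\theta_t$ be the configuration seen from the trajectory. For $G\ge0$ and $t\le T$,

$$\mu[G(z_t,\xi_t)]\le e^{n\gamma t}\mu[G(z_0,\xi)],\quad\text{with equality if }G=0\text{ on }\{H\ge E_*-1\}. \tag{A.2}$$

To see this, take a probability density $g$ on $\mathbb R^m$ and integrate $G(z_t,\xi_t)g(\theta_t)$ against $dz_0\,d\theta_0\,P(d\xi)$. Translation invariance of $P$ gives $\iint G(z_t,\xi_t)\,dz_0\,dP$. Changing variables by the flow gives $e^{n\gamma t}\iint G\,dz\,dP$. Combining this identity with (A.1) yields (A.2).

### Exploration

Let $v_*\ge1$ bound $|v|$ on $\{H<E_*+1\}$. Put $N=\lceil v_*a^{-3}\rceil$ and $\Delta=T/N$. In one step of length $\Delta$, the position $\theta$ moves by at most $\ell$, and $\Delta/\ell\to1/v_*$.

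Write $\theta^j=\theta_{j\Delta}$, and define $z^j$ and $I^j$ likewise. Let $B_j$ be the closed ball of radius $10\ell$ about $\theta^j$, and let $R_j=B_0\cup\dots\cup B_j$. Let $\mathcal F_j$ be generated by $z_0$ and the marked points in $R_j$.

The force at $\theta$ depends only on the points within $3\ell$ of $\theta$. Hence $\mathcal F_j$ determines the path up to time $(j+1)\Delta$, and in particular $B_{j+1}$. By induction on $j$, given $\mathcal F_j$ the points outside $R_j$ are still Poisson.

Call $j$ *free* if $B_j$ contains no point. For a free $j$, form $\xi^{(j)}$ by replacing the points of $\xi$ in $R_j\setminus B_j$ with an independent Poisson sample. Given $\mathcal F_j$, the configuration $\xi^{(j)}$ is Poisson on the complement of $B_j$. The *renewed path* is the solution in $\xi^{(j)}$ that starts from $(z^j,\theta^j)$ at time $j\Delta$.

We define three events.

* The path is *slow* if $|I_t|\le a^{1/4}$ for some $t\le T$.

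If the path is not slow, the curve $\theta_t$ has curvature at most $Ca^{1/2}/\ell$, because the friction is parallel to $I$. Set $\rho=c\,\ell a^{-1/2}$, with $c>0$ small enough that the tangent then turns by at most $1/100$ along any arc of length $\rho$. Note that $\rho/\ell\to\infty$.

* The path is *crowded* if, for some $j\le N$, at least 12 points lie within $400\ell$ of $\theta^j$.
* The path *loops* at time $t\le T$ if $|\theta_t-\theta_{t'}|\le13\ell$ for some $t'<t$ such that the arc from $t'$ to $t$ has length at least $\rho$.

Let $t_{\rm loop}$ be the first time the path loops, or $T$ if it never does. Let $\mathcal B$ be the event that the path is slow, is crowded, or loops.

**Lemma A.1.** *Suppose that the path is not slow, that $j$ is free, and that $j\Delta\le t_{\rm loop}$. Then the renewed path equals the true path on $[j\Delta,t_{\rm loop}]$.*

*Proof.* It suffices to show that, for $j\Delta\le t<t_{\rm loop}$, no $y\in R_j\setminus B_j$ lies within $3\ell$ of $\theta_t$. The true path then solves the equation in $\xi^{(j)}$.

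Suppose such a $y$ lies in $B_i$ with $i<j$. Then $|\theta_t-\theta^i|\le13\ell$, so the arc from $i\Delta$ to $t$ is shorter than $\rho$. The chords $\theta^j-\theta^i$ and $\theta_t-\theta^j$ therefore make an angle of at most $1/50$.

Also $|\theta_t-\theta^j|>7\ell$, so $y-\theta^j$ makes an angle of at most $\arcsin(3/7)$ with $\theta_t-\theta^j$. Thus $(y-\theta^j)\cdot(\theta^j-\theta^i)\ge0$. This gives $|y-\theta^i|\ge|y-\theta^j|>10\ell$, a contradiction. ∎

**Lemma A.2.** $\mu(\mathcal B)\le Ca^3$.

*Proof.* In one step $I$ changes by at most $Ca$. A slow path therefore has $|I^j|\le2a^{1/4}$ for some $j$. By (A.2), slow paths have measure at most $CNa^{m/4}\le Ca^3$. Likewise, crowded paths have measure at most $CN(a^{1/2})^{12}\le Ca^3$. From now on we exclude both events.

Every arc of length $300\ell$ then contains some $\theta^j$ with $j$ free. Indeed, at most 11 points lie within $10\ell$ of the arc. The part of the arc within $10\ell$ of any one of them lies in a subarc of length at most $21\ell$. What remains has length at least $69\ell$ and consists of at most 12 pieces. One piece is longer than $5\ell$, and so it contains some $\theta^j$.

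Suppose the path loops, and let $t'$ be the time paired with $t_{\rm loop}$. The maximum of $|\theta_t-\theta_{t'}|$ over $[t',t_{\rm loop}]$ is at least $0.9\rho$. It is attained at an interior time $t''$, where the chord $\theta_{t''}-\theta_{t'}$ is perpendicular to $I_{t''}$.

Choose a free $j$ on the last $300\ell$ of arc before $t''$. Put $i=\lfloor t'/\Delta\rfloor$ and $i'=\lfloor t_{\rm loop}/\Delta\rfloor$. The tangent at $j\Delta$ is within $1/100$ of the tangent at $t''$. Using also Lemma A.1, we have found $i<j\le i'$ such that:

1. $j$ is free, and $\theta^i$ is at distance at least $\rho/2$ from the axis $\theta^j+\mathbb RI^j$;
2. the renewed path is within $15\ell$ of $\theta^i$ at time $i'\Delta$.

For fixed indices, the first property is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the law of the renewed path is invariant under the rotations of $\mathbb R^m$ about the axis. This holds because $\chi$ is radial, $U$ does not involve $\theta$, and these rotations preserve both the initial data and the law of $\xi^{(j)}$.

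The orbit of $\theta^i$ under these rotations is an $(m-2)$-sphere of radius at least $\rho/2$. It carries the centers of at least $C^{-1}(\rho/\ell)^{m-2}$ disjoint balls of radius $15\ell$, all equally likely to contain the renewed path at time $i'\Delta$. So the second property has conditional probability at most $C(\ell/\rho)^{m-2}\le Ca^{12}$. Summing over the at most $Ca^{-9}$ triples gives $Ca^3$. ∎

**Lemma A.3.** *Start both the lifted model and the model on $\mathbb T_L$ at $\theta_0=0$ with energy below $E_*$. They can be coupled so that their paths $(z_t)_{t\le T}$ agree outside an event of measure $o(1)$.*

*Proof.* Explore the two models together, using the projected points on the torus for as long as the projection is injective on $R_j$. Injectivity can fail only if some $\theta^j-\theta^i$ is within $20\ell$ of a nonzero point of $2\pi L\mathbb Z^m$.

Under $\mu$, the law of $\theta^j-\theta^i$ is invariant under all rotations of $\mathbb R^m$. Condition on its length $L\varrho$; only $\varrho\ge1$ matters. At most $C\varrho^{m-1}$ lattice points lie within $20\ell$ of the sphere of that radius. Each accounts for a fraction at most $C(\ell/(L\varrho))^{m-1}$ of the sphere. The failure event thus has measure at most $CN^2(\ell/L)^{m-1}$, which vanishes by (2.3). ∎

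## Appendix B. Derivation of Theorem 1

### Reduction

The operator $A$ has norm at most $e^{n\gamma T/2}\le2$, so it suffices to treat a dense set of functions $f$.

If $f$ is the indicator of a component of $H^{-1}([E_1,E_2])$, then (A.1) shows that $Af=f$ unless $H$ is within $o(1)$ of $E_1$ or $E_2$. This settles the range of $\Pi$.

It remains to treat $f$ with $|f|\le1$, compact support and $\Pi f=0$. Choose $E_*$ so that $f$ is supported in $\{H<E_*-2\}$. By (A.1), translation invariance and Lemma A.3,

$$\mathbb E\|Af\|_{L^2}^2=\mu[(Af)^2]+o(1),$$

where the right side refers to the lifted model.

Let $\mathbb E^\circ_z$ be the expectation in the lifted model started at $z$ and conditioned on $B_0$ being empty. Define

$$u_j(z)=\mathbb E^\circ_z\,\frac1T\int_0^{T-j\Delta}f(z_t)\,dt,\qquad u=\frac1N\sum_{j=0}^{N-1}u_j .$$

Then $|u_j|\le1$ and $|u_{j+1}-u_j|\le1/N$. The ball $B_0$ is empty with probability $1-O(a^{1/2})$. The equality case of (A.2) therefore gives

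$$\mu[(Af)^2]=\frac2{T^2}\int_0^T\!\!\int_0^{T-t'}e^{n\gamma t'}\mu[f(z_0)f(z_t)]\,dt\,dt'=2\int fu\,dz+o(1). \tag{B.1}$$

Pass to any subsequence along which $u$ has a weak-$*$ limit $u_\infty$ in $L^\infty$. We must show that $\int fu_\infty=0$.

### A martingale bound

Let $\mathcal M_j=\mu[Af\mid\mathcal F_j]$. On the event that $j$ is free, Lemma A.1 gives

$$\mathcal M_j=\frac1T\int_0^{j\Delta}f(z_t)\,dt+u_j(z^j)+\varepsilon_j,\qquad|\varepsilon_j|\le2\,\mu(\mathcal B\mid\mathcal F_j).$$

Set $\varepsilon_j=0$ otherwise. By Lemma A.2, $\mu[\varepsilon_j^2]\le Ca^3$.

Fix an integer $r\ge1$; constants may now depend on it. Orthogonality of martingale increments gives $\sum_{j\le N-r}\mu[(\mathcal M_{j+r}-\mathcal M_j)^2]\le C$. Since $Na^3\le C$, it follows that

$$\sum_{j\le N-r}\mu\Big[\big(u_j(z^{j+r})-u_j(z^j)\big)^2;\ j\text{ and }j+r\text{ free}\Big]\le C .$$

Restrict the $j$th term to $H(z^j)<E_*-1$, and shift it to time zero with (A.2). Then divide by $N$ and use convexity. The omitted indices contribute $O(r/N)$. We obtain

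$$\mu\Big[\big(u(z^r)-u(z^0)\big)^2;\ 0\text{ and }r\text{ free},\ H(z^0)<E_*-1\Big]\le Ca^3. \tag{B.2}$$

From here on, only the short time $h=r\Delta$ is involved. Let $B$ be the ball of radius $(r+10)\ell$ about the origin. We apply (B.2) first when $B$ is empty, and then when it contains one point.

### No collision

Let $\Phi$ be the time-$h$ map of $z$ when $W=0$. The ball $B$ is empty with probability tending to one, so

$$\int_{H<E_*-1}|u\circ\Phi-u|^2\,dz\le Ca^3. \tag{B.3}$$

For a test function $\psi$ supported in $\{H<E_*-1\}$, a change of variables gives

$$\int u\,\big(e^{n\gamma h}\psi\circ\Phi^{-1}-\psi\big)\,dz=O(a^{3/2}).$$

Divide by $h$, which is of order $\ell\gg a^{3/2}$, and pass to the limit. In the sense of distributions,

$$(p\cdot\nabla_q-\nabla U\cdot\nabla_p)\,u_\infty=0\quad\text{on }\{H<E_*-1\}. \tag{B.4}$$

### One collision

Fix $\bar z=(\bar q,\bar v)$ with $\bar v=(\bar p,\bar I)$, $H(\bar z)<E_*-1$ and $\bar I\ne0$. Choose $r$ with $r|\bar I|/v_*\ge40$. Fix an index $\nu$, and fix

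$$\bar b=20\,\bar I/|\bar I|+b^\perp,\qquad b^\perp\perp\bar I,\quad|b^\perp|\le1 .$$

Let $z$ and $b$ range over small balls about $\bar z$ and $\bar b$. Consider the event that $B$ contains exactly one point, located at $\ell b$, with marks $\nu$ and $\alpha-q_\nu/\ell$ modulo $2\pi$. For each initial $z$, this event has density at least $C^{-1}a^{1/2}$ with respect to $db\,d\alpha$. The point is isolated, and for small $\ell$ both $0$ and $r$ are free.

Write $t=\ell\sigma$ and $(q_t,\theta_t)=(q,0)+\ell\eta(\sigma)$, with $\eta=(\eta_q,\eta_\theta)$. The equations of motion become

$$\eta'=v,\qquad v'=-\ell\,(\nabla U(q+\ell\eta_q),0)-\ell\gamma v-a\nabla w(\eta),$$

where $w(\eta)=\cos(\eta_{q,\nu}+\alpha)\,\chi(\eta_\theta-b)$. They are solved up to $\sigma=h/\ell\to r/v_*$, and they depend smoothly on all parameters, including at $\ell=a=\gamma=0$.

Let $\Phi_w$ be the resulting map of $z$, at fixed $(b,\alpha)$. It equals $\Phi$ when $a=0$. Differentiating in $a$ gives

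$$\Phi^{-1}\circ\Phi_w=\mathrm{id}+a\,(0,\kappa_w)+o(a),\qquad \kappa_w(v)=-\int_{\mathbb R}\nabla w(\sigma v)\,d\sigma. \tag{B.5}$$

The expansion holds in $C^1$ with respect to $z$, uniformly in $(b,\alpha)$. The integral extends over $\mathbb R$ because the line meets the support of $w$ only for $0<\sigma<r/v_*$.

Put $\tilde u=u\circ\Phi$. By (B.3), it also converges weakly to $u_\infty$ near $\bar z$. By (B.2) and (B.3),

$$\iiint\big|\tilde u\circ\Phi^{-1}\circ\Phi_w-\tilde u\big|^2\,dz\,db\,d\alpha\le Ca^{5/2}=o(a^2).$$

Multiply the difference inside the modulus by $a^{-1}\psi(z)g(b,\alpha)$, where $\psi$ and $g$ are test functions, and integrate. The result tends to zero by the Cauchy–Schwarz inequality. Changing variables in $z$ and using (B.5), it also tends to

$$-\iiint g\,u_\infty\,\nabla_v\cdot(\psi\kappa_w)\,dz\,db\,d\alpha .$$

Since $g$ is arbitrary and $\kappa_w$ is smooth in $(b,\alpha)$, we conclude that

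$$\kappa_w\cdot\nabla_vu_\infty=0\quad\text{near }\bar z, \tag{B.6}$$

for $b=\bar b$ and every $\alpha$.

### The kicks span the tangent space of the momentum sphere

We have $v\cdot\kappa_w(v)=0$, since this is the integral of a derivative. We claim that, as $\nu,\alpha,b^\perp$ vary, the vectors $\kappa_w(\bar v)$ span $\bar v^\perp$.

Let $c=(c_q,c_\theta)$ be orthogonal to all of them. After subtracting a multiple of $\bar v$, we may assume $c_\theta\perp\bar I$. For $b^\perp\perp\bar I$, define

$$G_\nu(b^\perp)=\int_{\mathbb R}e^{\mathrm i\sigma\bar p_\nu}\chi(\sigma\bar I-b^\perp)\,d\sigma .$$

This function is smooth and supported in $|b^\perp|\le1$. It is real, because $\chi$ is radial. It is positive when $|b^\perp|$ is just below one, because only small values of $\sigma$ then contribute.

The component of $\bar b$ along $\bar I$ only shifts the phase $\alpha$. Orthogonality for all $\alpha$ therefore reads

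$$\mathrm i\,c_{q,\nu}\,G_\nu-c_\theta\cdot\nabla G_\nu=0 .$$

The imaginary part gives $c_{q,\nu}=0$. The real part gives $c_\theta=0$, since $G_\nu$ is nonzero and has compact support. This proves the claim.

### Conclusion of the proof

We can thus choose $n-1$ of the fields $\kappa_w$ that form a basis of $v^\perp$ for all $v$ near $\bar v$. Use $(q,H,v/|v|)$ as local coordinates. By (B.6), $u_\infty=F(q,H)$ near $\bar z$ for some $F$.

Equation (B.4) now says that $p\cdot\nabla_qF=0$ for an open set of directions $v/|v|$. Hence $\nabla_qF=0$. So $u_\infty$ is locally a function of $H$ on $\{H<E_*-1,\ I\neq0\}$.

In a regular level set of $H$, the submanifold $\{I=0\}$ has codimension $m\ge2$, and removing it disconnects no component. Therefore $u_\infty$ is almost everywhere constant on each component of almost every level below $E_*-1$. Since $\Pi f=0$, we get $\int fu_\infty=0$. Together with (B.1), this proves Theorem 1. ∎

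## Appendix C. Derivation of Theorem 2 and Corollary 3

### Averaging along the descent

For $\phi\ge0$ and $S<\infty$, identity (2.5) implies

$$\mathbb E_x\int_0^S\phi(X_s)\,ds\le e^S|\Omega|^{-1}\int_\Omega\phi. \tag{C.1}$$

Let $g\in L^2$ be bounded, with $\Pi g=0$. The averaging time $T$ corresponds to a slow time of at most $n\ell$. So the integrals of $g(X)$ and of $Ag(X)$ over $[0,s]$ differ by at most $2n\ell\|g\|_\infty$. Apply (C.1) to $|Ag|$, and use Theorem 1 and $|\Omega|\to V(E_{\max})$. This gives

$$\mathbb E\sup_{s\le S}\Big|\int_0^sg(X_{s'})\,ds'\Big|\to0. \tag{C.2}$$

Since $n\ge2$, each component of a regular level set of $H$ is the entire boundary of a component of the sublevel set. For $z$ on such a level, let $\mathcal V_z(E')$ be the enclosed volume, continued to energies $E'$ near $H(z)$. Put $\lambda_z=\mathcal V_z'/\mathcal V_z$. The divergence theorem for the field $v\cdot\nabla_v$ shows that $\Pi(|v|^2)(z)=n/\lambda_z(H(z))$.

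For $\delta>0$, let $\mathcal G$ be the set of energies in $[E,E_{\max}]$ at distance at least $\delta$ from every critical value. It is a finite union of intervals. The function

$$g(z)=\mathbf 1_{\mathcal G}(H)\Big(\frac{|v|^2}n\lambda_z(H)-1\Big)$$

is bounded, has compact support, and satisfies $\Pi g=0$.

Let $g_W$ be the same expression with both arguments $H$ replaced by $H+W$. Then $\|g_W-g\|_{L^1}\to0$ uniformly in $W$. By (C.1), the limit (C.2) also holds for $g_W$.

### Descent times

For small $a$, each component of $\{H<E+a\}$ contains exactly one $\Gamma_j$. Let $\Gamma_j^W$ be the part of $\{H+W<E\}$ lying over that component. These sets partition $\{H+W<E\}$, they are forward invariant, and $|\Gamma_j^W|\to|\Gamma_j|$. Let $\mathcal A_j$ be the event that the trajectory enters $\Gamma_j^W$. Outside the union of these events, $Y(E)=0$.

Let $\mathcal E(s)=(H+W)(X_s)$, so that $\mathcal E'=-|v|^2/n$. On $\mathcal A_j$, for $s\le s_E$, the point $X_s$ is connected to $\Gamma_j$ inside $\{H<\mathcal E(s)+2a\}$. Hence $\mathcal V_{X_s}=V_j$ near $\mathcal E(s)$ whenever $\mathcal E(s)\in\mathcal G$ and $2a<\delta$. It follows that, for $s\le s_E$,

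$$\int_0^sg_W(X_{s'})\,ds'=\int_{\mathcal G\cap[\mathcal E(s),E_{\max}]}\frac{V_j'}{V_j}\,dE'-\int_0^s\mathbf 1_{\mathcal G}(\mathcal E(s'))\,ds'. \tag{C.3}$$

Take $S=1+\max_j\Lambda_j$ and $s=\min(s_E,S)$. The left side of (C.3) tends to zero in probability.

By (C.1), the mean slow time spent before $S$ at energies in $[E,E_{\max}]\setminus\mathcal G$ is at most a constant times the volume of the corresponding shells. This bound vanishes as $\ell\to0$ and then $\delta\to0$, because the critical values form a closed null set. Also, $V_j'/V_j$ is integrable, so its integral over the complement of $\mathcal G$ vanishes with $\delta$. Hence

$$\mathbf 1_{\mathcal A_j}\Big|\,s-\int_{\mathcal E(s)}^{E_{\max}}\frac{V_j'}{V_j}\,dE'\Big|\to0\quad\text{in probability}.$$

The integral is at most $\Lambda_j\le S-1$. So the event $\mathcal A_j\cap\{s=S\}$ has vanishing probability. On the rest of $\mathcal A_j$ we have $s=s_E$ and $\mathcal E(s)=E$. We conclude that

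$$\mathbf 1_{\mathcal A_j}\,|s_E-\Lambda_j|\to0\quad\text{in probability}. \tag{C.4}$$

### Branching probabilities

Apply (2.5) to the indicator of $\Gamma_j^W$. For every $W$,

$$\mathbb E_x\big[\mathbf 1_{\mathcal A_j}e^{-s_E}\big]=\frac{|\Gamma_j^W|}{|\Omega|},$$

and the right side tends to $|\Gamma_j|/V(E_{\max})$. By (C.4), $\mathbb E_x\mathbf 1_{\mathcal A_j}\to\mathsf p_j$ in probability with respect to $W$. This and (C.4) give the limit law. The moments converge because $0\le Y\le1$. Theorem 2 is proved. ∎

### The single well

Under the hypothesis of Corollary 3 we have $M=1$ and $V_1=V$. The function $V(E)$ is a constant multiple of $\int(E-U)_+^{n/2}\,dq$, so it is $C^1$. Hence $\Lambda_1=\log(V(E_{\max})/V(E))$ and $\mathsf p_1=1$.

Theorem 2 gives the convergence in (6.1) at each regular value. These values are dense, $s_E$ is nonnegative and monotone in $E$, and the limit is continuous. The convergence is therefore uniform.

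By Jensen's inequality and (2.5), $\mathbb E_x\hat\phi^2\le|\Omega|^{-1}\int_\Omega\phi^2$. So the part of $\phi$ on $\{H\ge E_{\max}\}$ is negligible, and it suffices to check (6.2) on a set with dense span in $L^2(\{H<E_{\max}\})$. The following two classes form such a set, because the energy surfaces are connected.

If $\phi$ is bounded and $\Pi\phi=0$, its average is zero. Integration by parts gives

$$\hat\phi=\int_0^\infty e^{-s}\int_0^s\phi(X_{s'})\,ds'\,ds,$$

which tends to zero in probability by (C.2).

If $\phi=\mathbf 1_{H<E}$ with $\min U<E<E_{\max}$, then $Y(E-a)\le\hat\phi\le Y(E+a)$, and (6.1) applies.

In both cases $\hat\phi$ is bounded, so it converges in mean square. ∎
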